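\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\def\s{{\bm{s}}}
\def\x{{\bm{x}}}
\def\y{{\bm{y}}}
\def\e{{\bm{e}}}
\def\p{{\bm{p}}}
\def\RR{{\mathbb{R}}}
\def\EE{{\mathbb{E}}}
\def\cB{{\mathcal{B}}}
\def\cE{{\mathcal{E}}}
\def\cK{{\mathcal{K}}}
\def\cL{{\mathcal{L}}}
\def\cM{{\mathcal{M}}}
\def\cN{{\mathcal{N}}}
\def\cV{{\mathcal{V}}}
\def\arm{{\textsc{arm}}}
\def\ebm{{\textsc{ebm}}}
\def\KL{{\mathrm{KL}}}
\def\Ch{{\mathrm{Ch}}}
\def\eos{\texttt{EOS}}

\title{Transformer Energy-Based Models are Small Autoregressive Transformers:\\
Lookahead at Subpolynomial Width}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Every energy-based model (EBM) on sequences equals an autoregressive model (ARM) whose logits solve a soft Bellman equation. This bijection, formulated by Blondel et al., holds in function space and gives no bound on the size of the ARM. We prove a version in parameter space. Fix a non-causal Transformer with analytic activations, of any depth and at any temperature, and run it on sequences of length $n$. For all $\eta,\kappa>0$ and all large $n$, a causal Transformer of constant depth and width $n^\eta$ reproduces the optimal logits, the log-partition and every sequence log-probability to within $n^{-\kappa}$. The bound holds for all prompts, does not depend on the vocabulary size, and remains valid at phase transitions. It yields size-controlled guarantees for teacher forcing and for distillation. Some regularity is necessary: under a standard complexity assumption, the statement is false for ReLU energies.
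\end{abstract}

\section{Introduction}

An energy-based model (EBM) scores a whole response at once, whereas an autoregressive model (ARM) commits to one token at a time. \citet{blondel} showed that the two describe the same distributions. Their main result is a bijection $\cM$ that sends the reward of an EBM to the logits $q^\star$ of an ARM, preserving all probabilities and the log-partition. From it they deduce that the two classes reach the same minimal risk, and that a logit error of $\varepsilon$ costs at most $2T\varepsilon$ in KL divergence on responses of length $T$.

These statements do not control model size. One logit $q^\star(\s,v)$ is a sum over exponentially many futures. To represent it by a causal Transformer, \citet{blondel} invoke universal approximation, which gives no bound on the number of parameters and an embedding dimension that grows with the vocabulary. They point out the resulting gap: the energy may be a non-causal Transformer, while the ARM has to carry out the marginalization inside a causal network. For general polynomial-time energies, this gap cannot be closed under standard assumptions \citep{lin}.

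How large must the ARM be when the energy is itself a Transformer? We show that for a fixed Transformer with analytic activations, a width equal to an arbitrarily small power of the sequence length is enough.

\paragraph{Contributions.}
\begin{itemize}
\item We realize the mapping $\cM$, to any inverse polynomial accuracy, by causal Transformers of constant depth and width $n^\eta$ (Proposition~\ref{prop:main}). There is no high-temperature or non-degeneracy assumption, and the width is independent of the vocabulary.
\item We deduce that these small ARMs match the risk of the best Transformer EBM on every data distribution (Proposition~\ref{prop:minima}), and that their total distillation error vanishes as the length grows (Proposition~\ref{prop:kl}).
\item We show that for ReLU energies no polynomial size bound with a universal exponent exists, unless $k$-Clique has circuits of a fixed polynomial size for all $k$ (Proposition~\ref{prop:relu}).
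\end{itemize}

\paragraph{Notation.}
The vocabulary $\cV$ has size $V$. A prompt $\x$ has length $U\ge1$ and may contain special tokens, such as padding. A response is $\y\in\cV^T$, and $n:=U+T$. Responses of variable length are treated in Appendix~\ref{app:variable}. A context $\s$ is a prompt followed by fewer than $T$ tokens, $|\s|$ is its length, and $\oplus$ is concatenation. We write $z_+:=\max(z,0)$ and $Q:=[-1,1]^D$. Norms are Euclidean or operator norms unless indicated.

\section{EBMs and ARMs as Transformers}

\subsection{Energy-based models (EBMs)}

\paragraph{Model definition.}
A reward $R$ defines
\[
p^\ebm_R(\y|\x):=\exp\big(R(\x,\y)-A^\ebm_R(\x)\big),\qquad
A^\ebm_R(\x):=\log\sum_{\y\in\cV^T}\exp R(\x,\y).
\]
We also write $R(\x\oplus\y)$ for $R(\x,\y)$.

\paragraph{Analytic teachers.}
Each token $v$ and each position $i$ have embeddings $\e_v,\p_i\in[-\frac12,\frac12]^D$. A sequence $(s_1,\dots,s_n)$ is embedded as $h_i^0=\xi_i:=\e_{s_i}+\p_i\in Q$. An \emph{analytic teacher} is a finite list of layers
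\begin{equation}\label{eq:layer}
h_i^{l+1}=f_l\Big(h_i^l,\ \frac1n\sum_{j=1}^n g_l(h_i^l,h_j^l)\Big).
\end{equation}
Here $g_l$ is real-analytic on the whole space, with values in an open convex set $O_l$, and $f_l$ is real-analytic wherever its second argument is in $O_l$. The last layer has scalar outputs $h_i^{\rm out}$, and
\[
R(\x,\y):=\beta\sum_{i=1}^n h_i^{\rm out},\qquad \beta\in[0,1].
\]
The dimension $D$ and the layers are fixed. The vocabulary, the embeddings and $\beta$ are arbitrary and may change with $n$.

\paragraph{Scope of the definition.}
A softmax attention head is obtained from $g=(e^{\rm score},\,e^{\rm score}\cdot{\rm value})$, with $f$ taking the ratio. So \eqref{eq:layer} covers non-causal multi-head attention, residual connections, layer normalization with a positive regularizer, and MLPs with GELU, SiLU, SwiGLU or tanh activations. Mean pooling is $\beta=1/n$ and sum pooling is $\beta=1$. Any fixed temperature or embedding scale can be absorbed into the layers.

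These layers are also analytic in their weights. We may therefore append rescaled weights to every $\p_i$ and copy them through the layers. In this way a single teacher covers \emph{all} Transformers of a given architecture with weights in a given bounded set.

\subsection{Autoregressive models (ARMs)}

\paragraph{Model definition.}
Logits $q$ define
\[
V_q(\s):=\log\sum_{v\in\cV}e^{q(\s,v)},\qquad
p^\arm_q(\y|\x):=\prod_{t=1}^T\exp\big(q(\x\oplus\y_{<t},y_t)-V_q(\x\oplus\y_{<t})\big).
\]

\paragraph{Causal students.}
A \emph{student} adds its own token and positional embeddings, applies $L$ blocks, and reads $q(\s,\cdot)$ at the last position through a linear head. A block consists of single-head causal softmax attention and a ReLU MLP with one hidden layer. Both have residual connections, and there is no normalization. The \emph{width} $w$ bounds the residual and hidden dimensions. Outside the embedding tables and the head, a student has $O(Lw^2)$ parameters.

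\section{From function space to parameter space}

\subsection{The bijection in function space}

Let $r$ be the immediate reward that pays $R$ at the last token. The logits $q^\star=\cM(r)$ of \citet[Proposition~1]{blondel} are then
\begin{equation}\label{eq:qstar}
q^\star(\s,v)=\log\sum_{\y'\in\cV^{\,n-|\s|-1}}\exp R(\s\oplus v\oplus\y').
\end{equation}
Before the last step we have $q^\star(\s,v)=V_{q^\star}(\s\oplus v)$. The product that defines the ARM therefore telescopes, and
\begin{equation}\label{eq:bijection}
p^\arm_{q^\star}=p^\ebm_R,\qquad V_{q^\star}(\x)=A^\ebm_R(\x).
\end{equation}

\subsection{Conversion in parameter space}

Our main result is that a small student computes \eqref{eq:qstar}.

\begin{proposition}[Conversion in parameter space]\label{prop:main}
For every analytic teacher and all $\eta,\kappa>0$, there are constants $L$ and $n_0$ with the following property. For all $U,T$ with $n=U+T\ge n_0$, every vocabulary, all embeddings and every $\beta\in[0,1]$, there is a student $q$ with $L$ blocks and width at most $n^\eta$ such that, for all $\s,v,\x,\y$,
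\begin{align*}
|q(\s,v)-q^\star(\s,v)|&\le n^{-\kappa},\\
|\log p^\arm_q(\y|\x)-\log p^\ebm_R(\y|\x)|&\le n^{-\kappa},\\
|V_q(\x)-A^\ebm_R(\x)|&\le n^{-\kappa}.
\end{align*}
Only one attention layer of the student is nonzero, and it attends uniformly. All parameters are bounded in absolute value by $n^L(1+\log V)$.
\end{proposition}

The proof occupies Appendices~\ref{app:lemmas} and~\ref{app:main}. The student looks ahead in one forward pass, without rollouts or thinking tokens. The guarantee covers every context, however unlikely.

\paragraph{Size comparison.}
A table for $q^\star$ has of order $V^T$ entries per prompt. Without positional embeddings one can tabulate over token counts, which takes of order $n^{V-1}$ entries per position for fixed $V$. Lemma~\ref{lem:summary} below summarizes a context by $O(\log^Dn)$ numbers, but a table over these summaries is still quasi-polynomial. The student stores $n^\eta$ numbers per position and $O(n^\eta)$ per token, and has $O(n^{2\eta})$ other parameters.

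\subsection{Mean-field perspective}

The teacher is a holomorphic function of an average $m$ of token features, and uniform attention computes the contribution of the context to $m$. The difficulty is that the soft value is not smooth in $m$ uniformly in $n$. Our class contains the Curie--Weiss model, where the dominant phase can switch when $m$ moves by $O(1/n)$. It also contains energies with degenerate maxima and with continuous families of maxima.

We confine all such behavior to an integral of fixed dimension. Conditionally on a noisy observation $\theta\in\RR^k$ of the leading features of the completed sequence, the mean-field equation has a unique solution. We then solve the soft Bellman equation to any order in $1/n$, by a function $\widehat W(m,\theta)$ that is holomorphic on a neighborhood of constant radius. Locally, $\widehat W$ is close to a polynomial with $O(n^\eta)$ terms. It remains to compute $\int e^{\widehat W(m,\theta)}d\theta$. A uniform grid that resolves the peaks of the integrand would have about $n^{k/2}$ points. We avoid this cost by parametrizing volumes of semialgebraic sets as functions of their coefficients.

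\section{Theoretical analysis}

\subsection{Learning from input-output pairs}

For a distribution $\rho$ of pairs $(X,Y)$, let $\cL^\arm(q):=-\EE\log p^\arm_q(Y|X)$ and $\cL^\ebm(R):=-\EE\log p^\ebm_R(Y|X)$. The first is the teacher forcing risk. Fix an analytic teacher and $\eta,\kappa>0$, and let $n\ge n_0$. Let $\mathcal R$ be the set of rewards obtained by varying the embeddings and $\beta$. As noted above, this can include all bounded weights of an architecture. Let $\mathcal Q$ be the set of students with $L$ blocks and width at most $n^\eta$.

\begin{proposition}[Minima in parameter space]\label{prop:minima}
For every $\rho$,
\[
\inf_{q\in\mathcal Q}\cL^\arm(q)\le\inf_{R\in\mathcal R}\cL^\ebm(R)+n^{-\kappa}.
\]
\end{proposition}

We prove this in Appendix~\ref{app:cor}. In Proposition~2 of \citet{blondel}, both classes are unrestricted and fit the data perfectly. Here neither class needs to contain the data distribution.

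\subsection{Distillation}

\begin{proposition}[Vanishing KL]\label{prop:kl}
For every $R\in\mathcal R$ there is $q\in\mathcal Q$ such that, for all $\x$,
\[
\KL\big(p^\arm_q(\cdot|\x),p^\ebm_R(\cdot|\x)\big)\le n^{-\kappa}
\quad\text{and}\quad
\KL\big(p^\ebm_R(\cdot|\x),p^\arm_q(\cdot|\x)\big)\le n^{-\kappa}.
\]
\end{proposition}

This is also proved in Appendix~\ref{app:cor}. The first divergence equals the suboptimality of $p_q^\arm$ for the maximum entropy RL objective, which is expected reward plus entropy. Both bounds concern the whole response.

\subsection{The role of analyticity}

One might suspect that Proposition~\ref{prop:main} holds only because the teacher is fixed. To see that this is not so, call \emph{ReLU teacher} a fixed non-causal network made of softmax attention and ReLU MLPs, with the same embeddings and pooling. We use the following hypothesis.
\begin{quote}
(H) For every $c$ there is $k$ such that $k$-Clique on $N$ vertices has no Boolean circuits of size $O(N^c)$.
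\end{quote}
It follows from the nonuniform exponential time hypothesis by the usual reduction \citep{chen}.

\begin{proposition}[ReLU teachers]\label{prop:relu}
Assume (H). For every $c$ there are a ReLU teacher and a sequence of embeddings, with $V=2$ and $\beta=1$, for which no Boolean circuits of size $O(n^c)$ compute $q^\star$ to within $1$. In particular, Proposition~\ref{prop:main} fails for ReLU teachers, even with $\eta=1$.
\end{proposition}

The reduction is in Appendix~\ref{app:relu}.

\section{Related work}

\paragraph{Local and global normalization.}
Our starting point is \citet{blondel}, who trace the soft Bellman equation through the maximum entropy RL literature. \citet{lin} prove conditional separations between efficient EBMs and efficient ARMs. The closest positive result on ARM size that we know is due to \citet{biazzo}. For pairwise spin systems, he derives an exact architecture of exponential size. For the Curie--Weiss model, he obtains $O(n)$ parameters per conditional, and a smaller approximate architecture in the thermodynamic limit. We are not aware of an earlier polynomial size bound for deep Transformer energies.

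\paragraph{Transformers as maps on measures.}
Viewing attention as a function of an empirical measure is standard \citep{sander,furuya}. \citet{furuya} approximate a fixed continuous in-context map, to a fixed precision, uniformly in the number of tokens. This does not bound the size needed here, since both $q^\star$ and the required precision change with $n$.

\paragraph{Mean-field and low-rank models.}
General mean-field bounds approximate the log-partition to within $o(n)$ \citep{chatterjee,eldan,jain}, which is too coarse for next-token probabilities. \citet{koehler} give sampling and counting algorithms for approximately low-rank Ising models, in polynomial time with an exponent that grows with the number of large eigenvalues. We borrow their plan of removing finitely many unstable directions by a Hubbard--Stratonovich variable and treating the rest through a fixed point. Their result is algorithmic and allows a high-rank bulk, but it is restricted to quadratic energies. Ours concerns representation, allows deep non-quadratic energies, and has an arbitrarily small exponent.

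\paragraph{Expansions and approximation.}
Lemma~\ref{lem:bellman} is a discrete WKB expansion, in the tradition of \citet{fleming} and of Laplace approximations for sums of random vectors \citep{bolthausen}. The counting argument in Lemma~\ref{lem:poly} comes from sparse polynomial approximation \citep{cohen}. Lemma~\ref{lem:laplace} rests on the Yomdin--Gromov parametrization in the form of \citet{pila}, and on \citet{comte}. O-minimal geometry is also used for neural approximation by \citet{kinn} and \citet{kratsios}.

\section{Conclusion}

\paragraph{Significance of this work.}
The bijection in function space says that an ARM can look ahead. Proposition~\ref{prop:main} bounds the cost of doing so. For analytic Transformer energies, constant depth and width $n^\eta$ suffice, at every fixed temperature and for every vocabulary.

\paragraph{Limitations.}
The result is asymptotic in $n$. We have not estimated $L$ and $n_0$, and we expect the proof to give values far beyond practical scales. We prove that the student exists, and not that training finds it. The student uses its own positional table. We do not cover energies that include the log-probability of a causal reference Transformer, as in KL-regularized post-training. We also leave open whether the width can be made polylogarithmic.

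\section*{Impact statement}

This is a theoretical study of the size of sequence models. It introduces no system or dataset.

\appendix

\section{Supplementary materials}

\subsection{Responses of variable length}\label{app:variable}

Suppose that a response is a word of length less than $T$ followed by \eos, and that the teacher reads $\x\oplus\y$ padded with \eos{} to length $n$. The logit $q^\star(\s,v)$ is again the log-sum-exp of $R$ over all completions of $\s\oplus v$. At the last position, all tokens other than \eos{} are masked.

\begin{proposition}[Variable length]\label{prop:variable}
In this setting, if $\log V\le n$, Proposition~\ref{prop:main} holds for the unmasked logits, with width $n^{1+\eta}$.
\end{proposition}

The proof is in Appendix~\ref{app:varproof}.

\subsection{Conventions and quoted results}\label{app:facts}

We fix an integer $J\ge1$ and $\eta\in(0,1]$, and take $n$ large. Constants may depend on the teacher, $J$ and $\eta$. They never depend on $n$, the vocabulary, the embeddings, $\beta$, or the position. There is one stricter convention: in $n^{O(\eta)}$, the constant in the exponent is absolute.

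For a set $S$ of real vectors, $\cN(S,t)$ is the set of complex vectors at distance less than $t$ from $S$. It is convex if $S$ is. The pairing $\langle\cdot,\cdot\rangle$ is bilinear. If a holomorphic map is bounded by $B$ on a ball of radius $t$, its $j$th derivative at the center has norm at most $(j/t)^jB$. This form of Cauchy's estimate does not depend on the dimension.

A \emph{small circuit} is a threshold circuit with constant depth, $n^{O(\eta)}$ inputs and gates, and polynomially bounded integer weights. Numbers are written in fixed point with $O(\log n)$ bits. We use four known facts.

\begin{enumerate}
\item[(F1)] Let $E_\varrho$ be the product of $D$ open ellipses with foci $\pm1$ and sum of semi-axes $\varrho>1$. Let $\Ch_\alpha$, $\alpha\in\mathbb N^D$, be the tensor Chebyshev polynomials, and $|\alpha|:=\sum_j\alpha_j$. Then $|\Ch_\alpha|\le1$ on $Q$ and $|\Ch_\alpha|\le\varrho^{|\alpha|}$ on $E_\varrho$. If $f$ is holomorphic and bounded by $B$ on $E_\varrho$, then $f=\sum_\alpha f_\alpha\Ch_\alpha$ with $|f_\alpha|\le2^DB\varrho^{-|\alpha|}$. Tensor Chebyshev interpolation of degree $N$ has Lebesgue constant $O(\log^DN)$, and its error for $f$ on $Q$ is $O(Be^{-cN})$ for some $c>0$. These follow from \citet[Chapters 8 and 15]{trefethen}, applied in each variable.

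\item[(F2)] Comparison, iterated addition, iterated multiplication and division have threshold circuits of constant depth and polynomial size \citep{chandra,hesse}. By range reduction and Taylor series, so do $\log$ and log-sum-exp, to inverse polynomial accuracy.

\item[(F3)] The volume of the fibers of a semialgebraic family of bounded sets is a polynomial in globally subanalytic functions of the parameter and their logarithms \citep{comte}. It is therefore definable in the structure $\RR_{\rm an,exp}$, which is o-minimal \citep{dries}.

\item[(F4)] For every $j$, a bounded $N$-dimensional set definable in an o-minimal expansion of the real field is the union of the images of finitely many $C^j$ maps on $(0,1)^N$ whose derivatives up to order $j$ are bounded \citep[Theorem~2.3]{pila}.
\end{enumerate}

\section{Proofs}

\subsection{Lemmas}\label{app:lemmas}

\begin{lemma}[Holomorphic summary of the teacher]\label{lem:summary}
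There are constants $\gamma\in(0,1)$ and $r_0,C,\Delta_0>0$ such that the following holds for all $\Delta\ge\Delta_0$. Let
\[
\phi(\xi):=\big(\gamma^{|\alpha|}\Ch_\alpha(\xi)\big)_{|\alpha|\le\Delta}\in\RR^d,\qquad K:=\operatorname{conv}\phi(Q).
\]
There is a holomorphic function $G$ on $\cN(K,r_0)$, real at real points, with $|G|\le C$ and, for all sequences,
\[
\Big|R(\x,\y)-nG\Big(\frac1n\sum_{i=1}^n\phi(\xi_i)\Big)\Big|\le Cn\gamma^\Delta.
\]
\end{lemma}

\begin{proof}
For a probability measure $\mu$ on $Q$, put $h^0(\xi)=\xi$ and
\begin{equation}\label{eq:measure}
h^{l+1}(\xi)=f_l\Big(h^l(\xi),\int g_l\big(h^l(\xi),h^l(\xi')\big)\,d\mu(\xi')\Big).
\end{equation}
When $\mu$ is the empirical measure of the $\xi_i$, we have $R=n\beta\int h^{\rm out}d\mu$. By induction on $l$, for $\xi,\xi'\in Q$ the arguments of $g_l$ and $f_l$ lie in compact convex subsets of their domains that do not depend on $\mu$. Choose $\delta>0$ such that all $f_l$ and $g_l$ extend to bounded Lipschitz holomorphic maps on the complex $2\delta$-neighborhoods of these sets.

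We claim that there is $\varrho>1$ such that, for all $\mu$, each $h^l$ extends holomorphically to $E_\varrho$ and all arguments stay in the $\delta$-neighborhoods for $\xi,\xi'\in E_\varrho$. Indeed, suppose that $h^l$ is holomorphic and bounded on some $E_\varrho$, uniformly in $\mu$. It is then uniformly Lipschitz on a smaller such set. Moving $\varrho$ toward $1$ brings the arguments of $g_l$, and then those of $f_l$, within $\delta$ of their values at real points of $Q$. So $h^{l+1}$ is holomorphic and uniformly bounded there, and the claim follows by induction.

Set $\gamma:=\varrho^{-1/2}$. For $m\in\mathbb C^d$, define a linear functional on the bounded holomorphic functions on $E_\varrho$, equipped with the supremum norm, by
\[
\ell_m[f]:=\sum_{|\alpha|\le\Delta}f_\alpha\gamma^{-|\alpha|}m_\alpha .
\]
By (F1), $\|\ell_m\|\le C\|m\|$, and $\|\ell_m-\mu\|\le C\gamma^\Delta$ when $m=\int\phi\,d\mu$. Hence for every $m\in\cN(K,r_0)$ there is $\mu$ with $\epsilon:=\|\ell_m-\mu\|\le C(r_0+\gamma^\Delta)$.

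Now run \eqref{eq:measure} with $\ell_m$ in place of integration against $\mu$, and call the result $h^l_m$. If $r_0$ is small and $\Delta_0$ is large, induction on $l$ shows that the arguments stay in the $2\delta$-neighborhoods and that $\|h_m^l-h^l\|\le C\epsilon$ on $E_\varrho$. Each $h^l_m(\xi)$ is holomorphic in $(\xi,m)$, because Chebyshev coefficients are integrals over $Q$. Put $G(m):=\beta\ell_m[h_m^{\rm out}]$. It is holomorphic, bounded, real for real $m$, and within $C\epsilon$ of $\beta\int h^{\rm out}d\mu$. For the empirical measure and its exact feature mean, $\epsilon\le C\gamma^\Delta$.
\end{proof}

\paragraph{Partition functions.}
Fix $\Delta=\Theta(\log n)$ with $\gamma^\Delta\le n^{-J-2}$. Then $d=O(\log^Dn)$, while $\|\phi\|$ is bounded on $Q$ by a constant. Let $\phi_u(v):=\phi(\e_v+\p_u)$. Let $Y_u\sim\nu_u$, for $U<u\le n$, be independent tokens with arbitrary laws. No constant will depend on these laws. For $U\le i\le n$ and $m\in\frac inK$, put
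\[
Z_i(m):=\EE\exp\Big(nG\Big(m+\frac1n\sum_{u>i}\phi_u(Y_u)\Big)\Big).
\]
The argument of $G$ lies in $K$ by convexity.

Let $M\ge1$ be a constant bounding $\|\nabla^2G\|$ on $K$. Choose a constant $k_0$ with
\begin{equation}\label{eq:tail}
M\sum_{|\alpha|>k_0}\gamma^{2|\alpha|}\le\tfrac12 .
\end{equation}
Let $\Pi\colon\RR^d\to\RR^k$ keep the coordinates with $|\alpha|\le k_0$, so that $k$ is a constant. Set
\[
F(m,\theta):=G(m)-\tfrac M2\langle\Pi m-\theta,\Pi m-\theta\rangle,\qquad
\cK_i:=\tfrac inK\times[-2,2]^k .
\]
For $\omega=(m,\theta)\in\cK_i$, define $\widetilde Z_i(\omega)$ like $Z_i(m)$, with $F(\cdot,\theta)$ in place of $G$. Since $\Pi K\subset[-1,1]^k$, Gaussian integration gives
\begin{equation}\label{eq:gauss}
Z_i(m)=\big(1+O(e^{-n/2})\big)\Big(\frac{nM}{2\pi}\Big)^{k/2}\int_{[-2,2]^k}\widetilde Z_i(m,\theta)\,d\theta .
\end{equation}
Finally, let $\Lambda_u(\lambda):=\log\EE e^{\langle\lambda,\phi_u(Y_u)\rangle}$. If $\lambda$ is bounded and $\|\operatorname{Im}\lambda\|$ is at most a small constant, the real part of the expectation is bounded below by a positive constant. So $\Lambda_u$ is holomorphic and uniformly bounded there. For real $\lambda$, the gradient $\nabla\Lambda_u(\lambda)\in K$ and the Hessian $\nabla^2\Lambda_u(\lambda)$ are the mean and covariance of a distribution on $\phi(Q)$. Gradients of $F$ are always taken in its first argument.

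\begin{lemma}[Mean-field solution]\label{lem:meanfield}
For $\omega=(m,\theta)\in\cK_i$, the equation
\begin{equation}\label{eq:mf}
z=m+\frac1n\sum_{u>i}\nabla\Lambda_u\big(\nabla F(z,\theta)\big)
\end{equation}
has a unique solution $z_i(\omega)$ in $K$. There are constants $r_1,r_2,C>0$ such that $z_i$ extends holomorphically to $\cN(\cK_i,r_2)$, with the following property. If $\omega_0\in\cK_i$ and $\|\omega-\omega_0\|<r_2$, then $z_i(\omega)$ is the only solution of \eqref{eq:mf} within distance $r_1$ of $z_i(\omega_0)$, and $\|z_i(\omega)-z_i(\omega_0)\|\le C\|\omega-\omega_0\|$.
\end{lemma}

\begin{proof}
The right side of \eqref{eq:mf} maps $K$ continuously into $K$, so Brouwer's theorem gives a solution.

Let $H$ be any average of Hessians of $F(\cdot,\theta)$ at points of $K$. Let $\Sigma$ be any nonnegative combination, of total weight at most $1$, of covariances of distributions on $\phi(Q)$. Then $\|H\|\le2M$ and $H\preceq M(I-\Pi^\top\Pi)$. By \eqref{eq:tail},
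\[
\Sigma^{1/2}H\Sigma^{1/2}\preceq M\operatorname{tr}\big(\Sigma(I-\Pi^\top\Pi)\big)I\preceq\tfrac12I .
\]
Consequently
\begin{equation}\label{eq:inverse}
(I-\Sigma H)^{-1}=I+\Sigma^{1/2}\big(I-\Sigma^{1/2}H\Sigma^{1/2}\big)^{-1}\Sigma^{1/2}H
\end{equation}
exists and has norm bounded by a constant.

Suppose that $z,z'\in K$ solve \eqref{eq:mf} for $\omega,\omega'\in\cK_i$. Subtracting the equations and integrating derivatives along segments gives
\[
(I-\Sigma H)(z-z')=m-m'+M\Sigma\Pi^\top(\theta-\theta')
\]
for some such $\Sigma$ and $H$. Thus $z_i$ is unique and is Lipschitz on $\cK_i$.

Write \eqref{eq:mf} as $\Psi(z,\omega)=0$, where $\Psi$ is the left side minus the right side. Fix $\omega_0\in\cK_i$ and $z_0=z_i(\omega_0)$. The map $\Psi$ is holomorphic and bounded on a ball of constant radius around $(z_0,\omega_0)$. Its derivative $\Gamma:=\partial_z\Psi(z_0,\omega_0)$ has a bounded inverse by \eqref{eq:inverse}. Choose a small constant $r_1$, and then a smaller $r_2$. By Cauchy's estimate, for $\|\omega-\omega_0\|<r_2$ the map $z\mapsto z-\Gamma^{-1}\Psi(z,\omega)$ is $\frac12$-Lipschitz on $\|z-z_0\|\le r_1$, and it moves $z_0$ by at most $C\|\omega-\omega_0\|\le r_1/2$. It therefore has a unique fixed point in this ball. The fixed point is within $2C\|\omega-\omega_0\|$ of $z_0$, and it is holomorphic in $\omega$ as a uniform limit of iterates.

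If $\omega$ is within $r_2$ of two base points, the Lipschitz bound on $\cK_i$ shows that both local solutions are within $O(r_2)$ of $z_0$. After decreasing $r_2$, they coincide by uniqueness. So the local solutions define one function.
\end{proof}

\begin{lemma}[Soft Bellman equation to all orders]\label{lem:bellman}
There is a constant $r_3>0$ and, for each $i$, a holomorphic function $\widehat W_i$ on $\cN(\cK_i,r_3)$ with $|\widehat W_i|\le Cn$ and
\[
\log\widetilde Z_i=\widehat W_i+O(n^{-J-1})\quad\text{on }\cK_i .
\]
\end{lemma}

\begin{proof}
For $\omega=(m,\theta)$ at step $i<n$, let $\omega_v:=(m+\phi_{i+1}(v)/n,\theta)$. The exponentiated soft Bellman equation reads
\begin{equation}\label{eq:bellman}
\widetilde Z_i(\omega)=\sum_v\nu_{i+1}(v)\widetilde Z_{i+1}(\omega_v),\qquad \widetilde Z_n=e^{nF}.
\end{equation}

\emph{Leading term.} With $z=z_i(\omega)$ and $\lambda=\nabla F(z,\theta)$, define
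\[
W_i(\omega):=nF(z,\theta)-n\langle\lambda,z-m\rangle+\sum_{u>i}\Lambda_u(\lambda),\qquad
\Phi_i(\omega):=\Big(m+\frac1n\nabla\Lambda_{i+1}(\lambda),\ \theta\Big).
\]
On a neighborhood of $\cK_i$ of constant radius, $W_i$ is holomorphic and $O(n)$, and $\Phi_i$ is holomorphic and $(1+c_0/n)$-Lipschitz for a constant $c_0$. Also $W_n=nF$ and $\Phi_i(\cK_i)\subset\cK_{i+1}$. The expression for $W_i$ is stationary in $z$ and in $\lambda$, so $\nabla_mW_i=n\lambda$. Set
\[
\Omega_i(t):=\cN\big(\cK_i,\ t(1+c_0/n)^{i-n}\big).
\]
The radius lies between $te^{-c_0}$ and $t$. If $t$ is at most a small constant $t_0$ and $\omega\in\Omega_i(t)$, then $\Phi_i(\omega)$ and all $\omega_v$ belong to the convex set $\Omega_{i+1}(t)$.

The point $z_i(\omega)$ solves \eqref{eq:mf} at step $i+1$ for the parameter $\Phi_i(\omega)$. By the uniqueness in Lemma~\ref{lem:meanfield}, used first on $\cK_i$ and then near it, $z_{i+1}(\Phi_i(\omega))=z_i(\omega)$. Hence
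\[
W_{i+1}(\Phi_i(\omega))=W_i(\omega)+\langle\lambda,\nabla\Lambda_{i+1}(\lambda)\rangle-\Lambda_{i+1}(\lambda).
\]
Expand $W_{i+1}$ around $\Phi_i(\omega)$. Its gradient in $m$ at that point is $n\lambda$, its Hessian is $O(n)$, and $\|\omega_v-\Phi_i(\omega)\|=O(1/n)$. This gives
\[
w(v):=\nu_{i+1}(v)e^{W_{i+1}(\omega_v)-W_i(\omega)}=\pi(v)\big(1+O(1/n)\big),\qquad
\pi(v):=\nu_{i+1}(v)e^{\langle\lambda,\phi_{i+1}(v)\rangle-\Lambda_{i+1}(\lambda)} .
\]
The complex weights $\pi$ satisfy $\sum_v\pi(v)=1$, $\sum_v|\pi(v)|\le C$ and $\sum_v\pi(v)\omega_v=\Phi_i(\omega)$. Therefore, on $\Omega_i(t_0)$,
\begin{equation}\label{eq:moments}
b_i(\omega):=\sum_vw(v)=1+O(1/n),\qquad \sum_v|w(v)|\le C,\qquad
\sum_vw(v)\big(\omega_v-\Phi_i(\omega)\big)=O(n^{-2}).
\end{equation}

\emph{Corrections.} Define the linear operators
\[
(\cB_if)(\omega):=\sum_vw(v)f(\omega_v),\qquad \cE_if:=\cB_if-b_i\cdot(f\circ\Phi_i).
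\]
Let $f$ be holomorphic on $\Omega_{i+1}(t)$. A first-order Taylor expansion of $f$ around $\Phi_i(\omega)$, together with Cauchy's estimate and \eqref{eq:moments}, yields
\begin{equation}\label{eq:E}
\sup_{\Omega_i(t/2)}|\cE_if|\le C_t\,n^{-2}\sup_{\Omega_{i+1}(t)}|f| .
\end{equation}
For $0\le j\le J$, define holomorphic functions $a_i^j$ on $\Omega_i(2^{-j}t_0)$, backward in $i$. Start from $a_n^0=1$ and $a_n^j=0$ for $j\ge1$, and put
\[
a_i^0:=b_i\cdot(a^0_{i+1}\circ\Phi_i),\qquad
a_i^j:=b_i\cdot(a^j_{i+1}\circ\Phi_i)+\cE_ia_{i+1}^{j-1}\quad(j\ge1).
\]
The function $a_i^0$ is a product of at most $n$ factors $1+O(1/n)$, so it has a bounded holomorphic logarithm. If $a^{j-1}=O(n^{1-j})$, then \eqref{eq:E} gives
\[
\sup|a_i^j|\le(1+C/n)\sup|a^j_{i+1}|+O(n^{-j-1}),
\]
and so $a^j=O(n^{-j})$. Thus $a_i:=\sum_{j\le J}a_i^j=a_i^0(1+O(1/n))$ also has a bounded holomorphic logarithm, which is real on $\cK_i$. Put $\widehat W_i:=W_i+\log a_i$ and $r_3:=2^{-J}t_0e^{-c_0}$.

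\emph{Verification.} Summing the recursions gives $\cB_ia_{i+1}=a_i+\cE_ia^J_{i+1}$. On $\cK_i$, this means
\[
\sum_v\nu_{i+1}(v)e^{\widehat W_{i+1}(\omega_v)}=e^{\widehat W_i(\omega)}\big(1+O(n^{-J-2})\big),\qquad \widehat W_n=nF .
\]
All terms here are positive, and $\omega_v\in\cK_{i+1}$. Comparing with \eqref{eq:bellman} by backward induction gives $|\log\widetilde Z_i-\widehat W_i|\le(n-i)\,O(n^{-J-2})$.
\end{proof}

Choose a constant $k_1$ with $\sum_{|\alpha|>k_1}\gamma^{|\alpha|}\le(r_3/8)^2$. The \emph{leading coordinates} of $\omega$ are $\theta$ and the $m_\alpha$ with $|\alpha|\le k_1$. Their number $k'$ is a constant. Tile $[-2,2]^{k'}$ by $O(n^\eta)$ cubes whose side $\zeta=\Theta(n^{-\eta/k'})$ is a power of two. Say that $\omega\in\cK_i$ is \emph{near} a cube if its leading coordinates are within $\zeta$ of the center in the supremum norm.

\begin{lemma}[Sparse polynomials]\label{lem:poly}
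For each $i$ and each cube, there is a real polynomial within $O(n^{-J-1})$ of $\log\widetilde Z_i$ at all points of $\cK_i$ near the cube. In coordinates centered at the cube, these polynomials use a common set of $O(n^\eta)$ monomials. They have total degree $O(\log n)$, degree $O(1)$ in the leading coordinates, and coefficients bounded by $n^{O(1)}$.
\end{lemma}

\begin{proof}
Let $c$ be the center of the cube, and assume that some point of $\cK_i$ is near it. Consider the polydisc centered at $(c,0)$, with radius $\rho_j=r_3/(4\sqrt{k'})$ in the leading coordinates and $\rho_\alpha=\gamma^{|\alpha|/2}$ in the others. Since $|m_\alpha|\le\gamma^{|\alpha|}$ on $\cK_i$, each point of the polydisc is within
\[
\sqrt{k'}\,\zeta+r_3/4+2\cdot r_3/8<r_3
\]
of $\cK_i$. By Cauchy's inequalities, the Taylor coefficient of $\widehat W_i$ at $(c,0)$ with multi-index $\sigma$ is at most $Cn\rho^{-\sigma}$ in modulus.

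At a point near the cube, the corresponding term is at most $Cn\,w^\sigma$. Here $w_j=\zeta/\rho_j\le\frac12$ in the leading coordinates and $w_\alpha=\gamma^{|\alpha|/2}$ in the others. For every $p>0$,
\[
\sum_\sigma(w^\sigma)^p=\prod_j(1-w_j^p)^{-1}\le C_p,
\]
where the product is over all coordinates. The bound is independent of $d$ because $\sum_\alpha\gamma^{p|\alpha|/2}<\infty$.

Keep the terms with $w^\sigma\ge\delta:=n^{-2J-4}$. There are at most $C_p\delta^{-p}$ of them, which is $O(n^\eta)$ for $p=\eta/(2J+4)$. The other terms sum to at most $Cn\,\delta^{1/2}C_{1/2}=O(n^{-J-1})$. The condition $w^\sigma\ge\delta$ gives both degree bounds, and it gives $\rho^{-\sigma}=O(1/\delta)$. Finally, take real parts of the coefficients and apply Lemma~\ref{lem:bellman}.
\end{proof}

\begin{lemma}[Laplace integrals in fixed dimension]\label{lem:laplace}
Fix $k$, a degree bound and a constant $B$. There is a small circuit that takes the coefficients, bounded by $n^B$, of a polynomial $P$ of that degree in $k$ variables, and returns $\log\int_{[0,1]^k}e^{P}$ to within $O(n^{-J})$.
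\end{lemma}

\begin{proof}
\emph{Definable functions.} Let $f\colon[-1,1]^N\to\RR$ be a fixed Lipschitz function definable in $\RR_{\rm an,exp}$. Let $\epsilon=\Theta(n^{-J'})$ be a power of two, for any constant $J'$. We first show that a small circuit computes $f$ to within $O(\epsilon)$.

Apply (F4) to the graph of $f$, with $j\ge NJ'/\eta$. Divide the domain of each map into cubes of side $c\epsilon^{1/j}$, for a small constant $c$. On each cube, replace the map by its Taylor polynomial of degree $j-1$. Rescale the cube to $[0,1]^N$ and round the coefficients to $O(\log n)$ bits. We obtain $O(\epsilon^{-N/j})=O(n^\eta)$ polynomial maps
\[
(\psi_l,\chi_l)\colon[0,1]^N\to\RR^N\times\RR
\]
of constant degree. The union of their images is within Hausdorff distance $\epsilon$ of the graph, in the supremum norm.

Given $x$ and $z$, consider the test
\[
\exists l\ \ \exists u\in[0,1]^N:\qquad \|\psi_l(u)-x\|_\infty\le\epsilon\ \text{ and }\ \chi_l(u)\ge z .
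\]
It is monotone in $z$. It succeeds if $z\le f(x)-\epsilon$. Since $f$ is Lipschitz, it fails if $z>f(x)+C\epsilon$. By the Tarski--Seidenberg theorem, the condition for one $l$ is a fixed Boolean combination of sign conditions on fixed integer polynomials in $x$, $z$, $\epsilon$ and the coefficients of $(\psi_l,\chi_l)$. By (F2), a small circuit evaluates the test exactly. Trying $\Theta(n^\eta)$ values of $z$ in parallel, we find the largest successful multiple of $\epsilon$ in a constant number of rounds.

\emph{The integral.} Consider the following functions of the coefficients of $P$:
\[
f_0(P):=\max_{[0,1]^k}P,\qquad f_l(P):=\int_{[0,1]^k}(P_+)^l\quad(l\ge1).
\]
The first is semialgebraic. The others are volumes of the semialgebraic sets $\{(\theta,t):0\le t\le(P(\theta)_+)^l\}$, so they are definable by (F3). All are positively homogeneous, and Lipschitz on the unit cube of coefficients. By rescaling, the first step computes each of them to any inverse polynomial accuracy on polynomially bounded coefficients.

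Subtracting an estimate of $f_0(P)+1$, we may assume that $-2\le\max P\le0$. As $P$ is $O(n^B)$-Lipschitz, $\int e^P\ge n^{-B'}$ for a constant $B'$. Let $z_0:=-\lceil(J+B')\log n\rceil$. Cut $[z_0,0]$ at dyadic points $z_j$ into $O(n^\eta\log n)$ equal intervals of length $\Theta(n^{-\eta})$. Define $S$ to be zero on $(-\infty,z_0]$. On each interval, let $S$ be the polynomial that interpolates $e^z-e^{z_0}$ at $l_0+1$ equally spaced nodes, endpoints included. For a constant $l_0\ge(J+B')/\eta$,
\[
\sup_{z\le0}|S(z)-e^z|=O(n^{-J-B'}).
\]
The function $S$ is continuous. Its pieces have bounded derivatives, since the divided differences of $\exp$ on $(-\infty,0]$ are bounded. Hence, for $z\le0$,
\[
S(z)=\sum_j\sum_{l=1}^{l_0}c_{jl}\,\big((z-z_j)_+\big)^l,\qquad c_{jl}=O(1).
\]
It follows that $\sum_{j,l}c_{jl}f_l(P-z_j)$ equals $\int e^P$ up to a relative error $O(n^{-J})$. A small circuit computes this sum to within $n^{-J-B'}$, takes its logarithm, and adds back the subtracted constant.
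\end{proof}

\begin{lemma}[Value circuit]\label{lem:value}
There are a constant $B$, a small circuit, and advice strings of $n^{O(\eta)}$ bits, one for each $i$, with the following property. Let $m\in\frac inK$ and $\|\hat m-m\|_\infty\le n^{-B}$. Given $\hat m$ and the $i$th advice string, the circuit returns $\log Z_i(m)$ to within $O(n^{-J})$.
\end{lemma}

\begin{proof}
The advice lists the rounded coefficients of the polynomials of Lemma~\ref{lem:poly}. Each cube is the product of a cube for $m$ and a cube for $\theta$. The circuit finds an $m$-cube that contains the leading coordinates of $\hat m$. For each $\theta$-cube and each $\theta$ in it, $(m,\theta)$ is then near the product cube.

For each $\theta$-cube in parallel, the circuit selects the corresponding polynomial, substitutes $\hat m$, and rescales the $\theta$-cube to $[0,1]^k$. The polynomials are $n^{O(1)}$-Lipschitz on the relevant domain, so for large $B$ the use of $\hat m$ costs $O(n^{-J})$. The result is a polynomial in $k$ variables with constant degree and polynomially bounded coefficients. The circuit applies Lemma~\ref{lem:laplace}, takes the log-sum-exp over the $O(n^\eta)$ cubes, and adds $k\log\zeta+\frac k2\log\frac{nM}{2\pi}$. By (F2) it is small. By \eqref{eq:gauss} it has the stated accuracy.
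\end{proof}

\subsection{Proof of the conversion (Proposition~\ref{prop:main})}\label{app:main}

Take $J=\lceil\kappa\rceil+2$, and let every $\nu_u$ be uniform on $\cV$.

\paragraph{Removing the vocabulary.}
For a context $\s$ of length $i$, put
\[
m(\s):=\frac1n\sum_{j\le i}\phi(\xi_j)\in\tfrac inK,\qquad
g_\s(\e):=\log Z_{i+1}\Big(m(\s)+\frac1n\phi(\e+\p_{i+1})\Big)
\]
for $\e\in[-\frac12,\frac12]^D$. By \eqref{eq:qstar} and Lemma~\ref{lem:summary},
\[
q^\star(\s,v)=(n-i-1)\log V+g_\s(\e_v)+O(n^{-J-1}).
\]
By (F1), $\|\phi\|$ is bounded by a constant on $E_{\gamma^{-1/2}}$, so $\phi$ is uniformly Lipschitz on a complex neighborhood of $Q$. Move $\e$ by a complex vector of small constant norm. The argument of $G$ moves by a small multiple of $1/n$, so each exponent $nG(\cdot)$ in $Z_{i+1}$ changes by at most $1$. Thus $Z_{i+1}$ is multiplied by an average of numbers $e^w$ with $|w|\le1$. This average has real part at least $e^{-1}\cos1$ and modulus at most $e$.

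So $g_\s$ is holomorphic and $O(n)$ on a complex neighborhood of the cube of constant radius. By (F1), there are $N=O(\log^Dn)$ Chebyshev nodes $\e^{(j)}$ in the cube, with Lagrange polynomials $\ell_j$, such that
\begin{equation}\label{eq:head}
q^\star(\s,v)=(n-i-1)\log V+\sum_{j=1}^N\ell_j(\e_v)\,g_\s(\e^{(j)})+O(n^{-J}).
\end{equation}
The nodes do not depend on $\s$, and $\sum_j|\ell_j(\e_v)|=O(\log^Dn)$.

\paragraph{Circuits as blocks.}
For an integer $z$, we have $\mathbf 1[z\ge0]=(z+1)_+-z_+$. One MLP can therefore evaluate a layer of threshold gates exactly and write the outputs into unused residual coordinates. With attention set to zero, a constant number of blocks of width $n^{O(\eta)}$ evaluates a small circuit at every position.

\paragraph{The student.}
The token embedding of $v$ holds $O(\log n)$ bits of $\e_v$. The positional embedding at $i$ holds bits of $\p_i$. For $U\le i<n$, it also holds bits of $\p_{i+1}$ and $i/n$, the advice of Lemma~\ref{lem:value} for step $i+1$, and the real number $(n-i-1)\log V$. The student works in five stages.
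\begin{enumerate}
\item At each position $j$, a small circuit approximates $\phi(\xi_j)$ by multiples of $2^{-b}$, where $b=O(\log n)$. This is possible by (F2), because $\phi$ consists of $d$ polynomials of degree $O(\log n)$ with polynomially bounded coefficients.

\item One attention layer with zero scores averages these approximations over $j\le i$. Its value matrix converts bits to real numbers.

\item The averages are converted back to bits. The difference $z$ between an average and a multiple of $2^{-b}$ is a multiple of $1/(i2^b)$. So $\mathbf 1[z\ge0]=(n2^bz+1)_+-(n2^bz)_+$ exactly. Comparing with $\Theta(n^\eta)$ equally spaced dyadic thresholds reveals $\Theta(\eta\log n)$ bits. These bits and the remainder are affine functions of the current value and the comparison results. A constant number of rounds reveals all bits down to $2^{-b}$.

\item A small circuit multiplies by $i/n$ and adds $\phi(\e^{(j)}+\p_{i+1})/n$, for each $j\le N$. With enough bits, the results are within $n^{-B}$ of the arguments of $Z_{i+1}$ in $g_\s(\e^{(j)})$. These arguments lie in $\frac{i+1}nK$. Then $N$ copies of the circuit of Lemma~\ref{lem:value} compute all $g_\s(\e^{(j)})$ to within $O(n^{-J})$.

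\item The linear head forms the right side of \eqref{eq:head} from the output bits and the stored offset.
\end{enumerate}
The depth is constant and the width is $n^{O(\eta)}$. All parameters are polynomially bounded, apart from the factor $\log V$ in the offset. Since the constant in $n^{O(\eta)}$ is absolute, starting from a smaller $\eta$ gives the claimed width.

\paragraph{The errors.}
The logit error is $\varepsilon=O(n^{-J}\log^Dn)$, which is at most $\frac12n^{-\kappa-1}$ for large $n$. Log-sum-exp is $1$-Lipschitz in the supremum norm, so $|V_q-V_{q^\star}|\le\varepsilon$. Each next-token log-probability is then within $2\varepsilon$ of its optimal value, and each sequence log-probability is within $2T\varepsilon\le n^{-\kappa}$. Together with \eqref{eq:bijection}, this proves the three bounds. \qed

\subsection{Proof of the risk and KL bounds (Propositions~\ref{prop:minima} and~\ref{prop:kl})}\label{app:cor}

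For $R\in\mathcal R$, Proposition~\ref{prop:main} gives $q\in\mathcal Q$ with $|\log p^\arm_q-\log p^\ebm_R|\le n^{-\kappa}$ everywhere. Integrating against $\rho$ and taking the infimum over $R$ proves Proposition~\ref{prop:minima}. Integrating against $p^\arm_q(\cdot|\x)$ or $p^\ebm_R(\cdot|\x)$ proves Proposition~\ref{prop:kl}. \qed

\subsection{Proof of the lower bound (Proposition~\ref{prop:relu})}\label{app:relu}

Fix $k$ and consider simple graphs on $\{1,\dots,N\}$. We may assume that $N$ is even, by adding an isolated vertex. Let $\cV=\{\pm1\}$, $U=N^8$, $T=kN^8$ and $\epsilon=N^{-5}$.

\paragraph{The teacher.}
Split the response into $k$ segments of length $N^8$. Assign $N^6$ prompt positions to each ordered pair of vertices $(u,u')$. The prompt has token $+1$ at these positions exactly when $uu'$ is an edge.

Up to a factor $\frac12$, the embedded vector at a position contains the following: its token $\sigma$; indicators $\iota_0,\dots,\iota_k$ of the prompt and the segments; the number $\epsilon$; and two numbers $(a,b)$. These equal $(2u\epsilon,2u'\epsilon)$ in the prompt and $(0,0)$ elsewhere. The embedding tables do not depend on the graph.

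A ReLU layer computes $\chi:=(\sigma+\iota_0-1)_+$ and $\sigma\iota_j=2(\sigma+\iota_j-1)_+-\iota_j$. Uniform attention, scaled by $k+1$, then gives the mean $m_j$ of the tokens in segment $j$. A fixed ReLU network outputs
\[
h^{\rm out}=\sum_{j<j'}\big(\min(\epsilon,\chi)-|m_j-a|-|m_{j'}-b|\big)_+ .
\]
The layers depend only on $k$.

\paragraph{The gap.}
For each $j$, at most one vertex $u_j$ has $|m_j-2u_j\epsilon|<\epsilon$. The pair $(j,j')$ therefore contributes at most $N^6\epsilon=N$ to $R$. It contributes zero unless $u_j$ and $u_{j'}$ exist and are adjacent. If the graph has no $k$-clique, then
\[
A^\ebm_R(\x)\le T\log2+N\tbinom k2-N .
\]
If $u_1,\dots,u_k$ is a clique, then $R=N\binom k2$ whenever each segment $j$ sums to $2u_jN^3$. This target is even and at most $2\sqrt{N^8}$. By Stirling's formula, a uniform segment hits it with probability $\Omega(N^{-4})$. So
\[
A^\ebm_R(\x)\ge T\log2+N\tbinom k2-O(k\log N).
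\]
Now $\max_vq^\star(\x,v)$ is within $\log2$ of $A^\ebm_R(\x)$. Circuits of size $O(n^c)$ that compute $q^\star$ to within $1$, with $c\ge1$, thus give circuits of size $O(N^{8c})$ for $k$-Clique. By (H), this is impossible for some $k$.

Finally, consider a student with constant depth, width at most $n$ and polynomially bounded parameters. Its activations, and the Lipschitz constants of its layers on their ranges, are polynomially bounded. Evaluating it with $O(\log n)$ bits of precision gives error $o(1)$ and a Boolean circuit of size $O(n^4)$. Taking $c=4$ proves the last assertion. \qed

\subsection{Proof for variable lengths (Proposition~\ref{prop:variable})}\label{app:varproof}

For $U<\tau\le n$, let $Z_i^\tau$ be the function $Z_i$ for the following laws: $\nu_u$ is uniform on $\cV$ for $u<\tau$, and is the point mass at \eos{} for $u\ge\tau$. Let $|\s|=i$ and $m_v:=m(\s)+\phi_{i+1}(v)/n$. Group the completions by the position $\tau$ of the first \eos{} in the response. By Lemma~\ref{lem:summary}, up to $O(n^{-J-1})$,
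\[
q^\star(\s,\eos)=\log Z^{i+1}_{i+1}(m_{\eos}),\qquad
q^\star(\s,v)=\log\sum_{\tau=i+2}^nV^{\tau-i-2}Z^\tau_{i+1}(m_v)\quad(v\in\cV,\ i\le n-2).
\]
The second sum is a positive combination of terms $e^{nG(\cdot)}$, and its logarithm is $O(n^2)$. The interpolation argument leading to \eqref{eq:head} therefore applies to it unchanged.

Lemma~\ref{lem:value} holds for each $\tau$ with the same constants. At each interpolation node, the student runs $T$ copies of the value circuit, each with its own advice. It adds the offsets $(\tau-i-2)\log V$ and discards the copies with $\tau<i+2$, using data stored in the positional embedding. It then takes the log-sum-exp over $\tau$ along a tree of fan-in $\Theta(n^\eta)$ and constant depth. One more copy of the value circuit gives the \eos{} logit. The width is $n^{1+O(\eta)}$, and the error bounds follow as in Appendix~\ref{app:main}. \qed

\end{document}
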